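\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\bq}{{\boldsymbol{q}}}
\newcommand{\bt}{{\boldsymbol{t}}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\btau}{{\boldsymbol{\tau}}}
\newcommand{\pre}[1]{\btau{\upharpoonright}#1}
\DeclareMathOperator{\run}{run}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{examp}[theorem]{Example}

\title{An Exact Non-Zeno Criterion for Individual Trajectories\\ of Chemical Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Lutz, Lutz, and Migunov proved that an algorithmically random trajectory of a stochastic chemical reaction network is \emph{non-Zeno}, i.e., has infinite duration, if its molecular counts are bounded. We determine the exact tradeoff between these two hypotheses. To each nonhalting state sequence and each nondecreasing function $g$ we attach an explicit series. For a computable network and a random state sequence, the series diverges \emph{if and only if} every trajectory with these states and with randomness deficiency at most $g(k)+O(1)$ after $k$ states is non-Zeno. For bounded counts, deficiency $k\log k+k\log\log k$ is tolerated, and the coefficient of the second term cannot be raised.

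When deficiency is measured by polynomial-time martingales, divergence of the series suffices for all real rate constants and all nonhalting state sequences. We show that a polynomial-time random trajectory is Zeno exactly when the reciprocals of its rates are summable, and that this fails for Schnorr randomness. We also construct a network that explodes almost surely but has a random non-Zeno trajectory, and we prove that deciding whether all random trajectories of a network are non-Zeno is $\Pi^0_2$-complete.
\end{abstract}

\section{Introduction}

A stochastic chemical reaction network (CRN) defines a continuous-time Markov chain (CTMC) on vectors of molecular counts. A trajectory of this chain consists of states $q_0,q_1,\ldots$ and sojourn times $t_0,t_1,\ldots$, where $t_n$ is exponentially distributed with a rate $\lambda_n$ determined by $q_n$. The trajectory is \emph{Zeno} if $\sum_n t_n<\infty$. In that case infinitely many reactions occur in finite time, and the model says nothing about what happens afterwards.

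Huang, Lutz, Lutz, and Migunov~\cite{HLLM} defined the algorithmic randomness of an individual trajectory by means of martingales. For computable chains, they showed that a trajectory is random exactly when its \emph{deficiency}, the number of bits by which its approximations can be compressed below their self-information, is bounded. Their non-Zeno theorem~\cite[Theorem 19]{HLLM} states that a random CRN trajectory with bounded molecular counts is not Zeno. They also designed their framework so that one could ask how much randomness such a law requires.

Each hypothesis of that theorem closes off one route to Zeno behavior. A trajectory may be fast because its rates grow, or because its sojourn times are improbably short for those rates. In this paper we determine exactly which combinations of the two effects can make a trajectory Zeno. Given the rates $\lambda_n$ along a nonhalting state sequence $\bq$, and an allowance of $g(k)$ bits of deficiency for the first $k$ states, let
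\[
\Theta_n=\max\Big\{\theta>0\;\Big|\;\sum_{i<k}\log^+\frac{\theta}{\lambda_i}\le g(k)\text{ for all }k>n\Big\},
\qquad
Z(\bq,g)=\sum_{n=0}^\infty\frac1{\max\{\lambda_n,\Theta_n\}}.
\]
Logarithms are to base 2, and $\log^+x=\max\{0,\log x\}$. Our main theorem says that, for a computable network, a random $\bq$, and any nondecreasing $g\ge0$, a Zeno trajectory with states $\bq$ and deficiency at most $g(k)+O(1)$ exists \emph{if and only if} $Z(\bq,g)<\infty$. The same criterion holds if deficiency is measured by the logarithm of the capital of lower semicomputable martingales, or of polynomial-time martingales. In these two forms, the ``only if'' direction needs neither computable rate constants nor a random $\bq$. The non-Zeno theorem of~\cite{HLLM} is the case in which $g=0$ and the counts are bounded.

Two special cases show how far each hypothesis can be relaxed. For bounded counts, bounded deficiency can be replaced by deficiency $k\log k+k\log\log k+O(k)$, but not by $k\log k+(1+\varepsilon)k\log\log k$. For arbitrary counts, a nonhalting polynomial-time random trajectory is non-Zeno if $\sum_n1/\lambda_n=\infty$, and we prove that it is Zeno otherwise.

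The almost-sure version of this last criterion is classical~\cite[Theorem 2.3.2]{Norris}. Almost-sure non-explosion is also known for complex balanced networks~\cite{ACKK}, for second-order endotactic networks~\cite{Xu}, and, recently, for all weakly reversible networks~\cite{CC,Peng}. Those results do not identify the exceptional trajectories. The question of how much deficiency a probabilistic law tolerates goes back to Schnorr and Vovk, who found that the strong law of large numbers tolerates $o(k)$ bits and the law of the iterated logarithm $o(\log\log k)$ bits. V'yugin~\cite{Vyugin} surveys these results and develops the general notion of a \emph{degree of stability}. Our main theorem identifies all the degrees of stability of the non-Zeno law along each random state sequence of a computable network.

We proceed in stages. Section~\ref{sec:traj} recalls the framework of~\cite{HLLM}, and section~\ref{sec:series} studies the series $Z$. In section~\ref{sec:mart} we construct a single polynomial-time martingale that profits from short sojourn times. In section~\ref{sec:exist} we construct Zeno trajectories showing that the resulting criterion cannot be improved. Section~\ref{sec:main} combines these into the main theorem and draws its consequences. Section~\ref{sec:comp} uses the computational power of CRNs to prove the three negative results stated in the abstract. The networks built there have reactions with up to six reactant molecules.

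\section{Trajectories, martingales, and deficiency}\label{sec:traj}

A \emph{stochastic CRN} $N=(S,R)$ has a finite set $S$ of species and a finite set $R$ of reactions. Each reaction has a reactant vector $r\in\N^S$, a different product vector $p\in\N^S$, and a rate constant, which we take to be positive because reactions with rate constant 0 can be deleted. The state space is $Q=\N^S$. A reaction is \emph{enabled} in $q$ if $q\ge r$, and it then leads to $q-r+p$. When it is enabled, its rate lies between two positive constant multiples of $q^r=\prod_{X}q(X)^{r(X)}$, where $0^0=1$. Otherwise its rate is 0. This covers the mass-action conventions described in~\cite{HLLM}, with or without volume factors, and with powers or falling factorials.

Let $\lambda_q$ be the total rate out of $q$, and let $m(q)\in\N$ be the sum of $q^r$ over the reactions enabled in $q$. The function $m$ is computable in polynomial time and does not involve the rate constants. There is a constant $\kappa\ge1$ such that
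\begin{equation}\label{eq:gauge}
m(q)/\kappa\le\lambda_q\le\kappa\, m(q)
\end{equation}
for all $q$. A state is \emph{terminal} if $m(q)=0$. All other states have $\lambda_q\ge1/\kappa$.

Throughout, $C$ is the CTMC of a stochastic CRN with an initial distribution $\sigma$. A \emph{trajectory} is a pair $\btau=(\bq,\bt)\in Q^\omega\times(0,\infty]^\omega$, and we say that $\btau$ lies \emph{over} $\bq$. By convention, a terminal state has sojourn time $\infty$ and is repeated forever. A state sequence with no terminal state is \emph{nonhalting}. Thus every Zeno trajectory lies over a nonhalting sequence.

We write $P$ for the law of the state sequence of $C$. We write $\mu_\bq$ for the law on trajectories over $\bq$ under which the $t_i$ are independent and exponential with rates $\lambda_{q_i}$. The law of the trajectory of $C$ is then $\mu=\int\mu_\bq\,dP(\bq)$. The chain is \emph{non-explosive} if the Zeno trajectories form a $\mu$-null set.

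Each string $u\in\{0,1\}^*$ names a dyadic interval $I_u=(x_u,y_u]$, where $x_u=0.u$ in binary and $y_u=x_u+2^{-|u|}$. Given $\btau$, let
\[
U_i=1-e^{-\lambda_{q_i}t_i},
\]
with $U_i=1$ if $t_i=\infty$. The $k^{\text{th}}$ \emph{approximation} of $\btau$ is
\[
\pre{k}=((q_0,u_0),\ldots,(q_{k-1},u_{k-1})),\qquad\text{where }|u_i|=k\text{ and }U_i\in I_{u_i}.
\]
Approximations belong to $\Psi=\bigcup_k(Q\times\{0,1\}^k)^k$. For $w\in\Psi$, we write $|w|$ for the number of states in $w$, and we identify $w$ with the \emph{cylinder} of trajectories that it approximates. Under $\mu_\bq$, the bits belonging to nonterminal states are independent and fair.

A \emph{$C$-martingale}, or simply a \emph{martingale}, is a function $d:\Psi\to[0,\infty)$ such that
\[
d(w)\mu(w)=\sum_{w'}d(w')\mu(w')
\]
for all $w$, where $w'$ ranges over the extensions of $w$ with $|w'|=|w|+1$. It satisfies the Kraft inequality~\cite[Lemma 8]{HLLM}: for every prefix-free $W\subseteq\Psi$,
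\begin{equation}\label{eq:kraft}
\sum_{w\in W}d(w)\mu(w)\le d(()).
\end{equation}
A trajectory $\btau$ is \emph{random} if $d(\pre{k})$ is bounded for every lower semicomputable martingale $d$. As in resource-bounded measure~\cite{Lutz}, a martingale is \emph{polynomial-time} if $d(w)$ can be computed to within $2^{-a}$ in time polynomial in $a$ and the bit length of $w$. A trajectory is \emph{polynomial-time random} if all such martingales are bounded along it. Every random trajectory is polynomial-time random.

We call $C$ \emph{computable} if its rates and $\sigma$ are computable and $\sigma$ has decidable support. Then $P$ and $\mu$ are computable, and a state sequence is \emph{random} if it is Martin-L\"of random with respect to $P$. The \emph{deficiency} of $w\in\Psi$ is
\[
\delta(w)=\log\frac1{\mu(w)}-K(w),
\]
where $K$ is prefix-free Kolmogorov complexity, and $\delta(w)=\infty$ if $\mu(w)=0$.

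We use two standard facts~\cite{DH,BGHRS}. The first is the coding theorem: if $f:\Psi\to[0,1]$ is lower semicomputable and $\sum_wf(w)\le1$, then $K(w)\le-\log f(w)+O(1)$. The second is that, for computable $P$, a nonnegative lower semicomputable function with finite $P$-integral is finite at every random state sequence.

\section{The Zeno series}\label{sec:series}

Let $\bl=(\lambda_0,\lambda_1,\ldots)$ be a sequence of reals with positive infimum, and let $g:\N\to[0,\infty)$. Define
\[
c_k(\theta)=\sum_{i<k}\log^+\frac{\theta}{\lambda_i},
\qquad
\Theta_n=\max\{\theta>0\mid c_k(\theta)\le g(k)\text{ for all }k>n\}.
\]
The maximum exists because each $c_k$ with $k\geq 1$ is continuous, nondecreasing, unbounded, and zero at $\inf_i\lambda_i$. The sequence $\Theta_n$ is nondecreasing. The \emph{Zeno series} of $\bl$ and $g$ is
\[
Z(\bl,g)=\sum_{n=0}^\infty\frac1{\max\{\lambda_n,\Theta_n\}}.
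\]
For a nonhalting state sequence $\bq$, we write $Z(\bq,g)$ for $Z((\lambda_{q_n})_n,g)$.

Intuitively, making a sojourn time of rate $\lambda_i$ as short as one of rate $\theta$ costs $\log^+(\theta/\lambda_i)$ bits. So $\Theta_n$ is the highest level to which all rates can be raised without exceeding the allowance at any stage after $n$. This way of spending a cumulative budget resembles the directional water-filling of communication theory~\cite{Ozel}.

\begin{observation}\label{obs:scale}
We have $Z(\bl,0)=\sum_n1/\lambda_n$. If $\lambda_n\le b\lambda'_n$ for all $n$, then $Z(\bl',g)\le bZ(\bl,g)$.
\end{observation}
\begin{proof}
If $g=0$, the constraint for $k=n+1$ gives $\Theta_n\le\lambda_n$. For the second claim, $c'_k(\theta/b)\le c_k(\theta)$ for all $k$ and $\theta$, so $\Theta'_n\ge\Theta_n/b$.
\end{proof}

By~\eqref{eq:gauge}, convergence of $Z(\bq,g)$ is therefore unaffected if each $\lambda_{q_n}$ is replaced by $m(q_n)$. We will prove convergence by counting slow states at each scale. For $j\ge1$, let
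\[
\ell_j(k)=|\{i<k\mid\lambda_i<2^j\}|.
\]

\begin{lemma}\label{lem:count}
Assume that $\lambda_n\ge1$ for all $n$. Suppose that there are reals $R_j\ge0$ with $\sum_{j\ge1}2^{-j}R_j<\infty$ such that, for all $j\ge1$ and $k\in\N$,
\[
\ell_j(k)>R_j\implies c_k(2^j)\le g(k).
\]
Then $Z(\bl,g)<\infty$.
\end{lemma}
\begin{proof}
If $\ell_j(n+1)>R_j$, then $\ell_j(k)>R_j$ for all $k>n$, so $\Theta_n\ge2^j$. On the set of $n$ with $\lambda_n<2^j$, the values $\ell_j(n+1)$ are distinct positive integers. Hence at most $R_j$ indices $n$ satisfy $\max\{\lambda_n,\Theta_n\}<2^j$. Grouping the indices according to the interval $[2^{j-1},2^j)$ that contains this maximum gives $Z(\bl,g)\le\sum_{j\ge1}2^{1-j}R_j$.
\end{proof}

If every $\lambda_n$ is 1, then $c_k(\theta)=k\log^+\theta$, and so
\begin{equation}\label{eq:const}
Z(\bl,g)=\sum_{n=0}^\infty\ \sup_{k>n}2^{-g(k)/k}.
\end{equation}
Polynomially growing rates are almost as simple.

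\begin{examp}\label{ex:poly}
Let $\lambda_n=(n+1)^\beta$, where $0\le\beta\le1$. Let $\alpha>0$ and $b\ge0$, let $g(0)=g(1)=0$, and for $k\ge2$ let
\begin{equation}\label{eq:g}
g(k)=(1-\beta)k\log k+\alpha k\log\log k+bk.
\end{equation}
Then $Z(\bl,g)=\infty$ if and only if $\alpha\le1$.
\end{examp}
\begin{proof}
Since $k^k/k!\le e^k$, we have
\[
k\log^+(\theta/k^\beta)\le c_k(\theta)\le k\log^+(\theta/k^\beta)+k\log e.
\]
For $k\ge2$, write $g(k)=k\log(\theta_k/k^\beta)$, where $\theta_k=2^bk(\log k)^\alpha$. The left inequality at $k=n+1$ gives $\Theta_n\le\theta_{n+1}$ for $n\ge1$. For large $k$ we have $\theta_k/k^\beta\ge e$, so the right inequality gives $c_k(\theta_k/e)\le g(k)$. As $\theta_k$ is increasing, $\Theta_n\ge\theta_{n+1}/e$ for large $n$. Finally, $\lambda_n\le\theta_{n+1}$ for $n\ge1$. Thus $Z(\bl,g)$ diverges exactly when $\sum_k1/\theta_k$ does.
\end{proof}

\section{Martingales for sojourn times}\label{sec:mart}

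The martingales in this section never bet on the next state. For this reason they can be computed without knowing the rate constants. Call a function $\varphi:\{0,1\}^*\to[0,\infty)$ \emph{fair} if its value at the empty string is 1 and $2\varphi(u)=\varphi(u0)+\varphi(u1)$ for all $u$. Such a function satisfies $\varphi(u)\le2^{|u|}$.

\begin{observation}\label{obs:product}
If $\varphi_q$ is fair for each $q\in Q$, and $\varphi_q=1$ for terminal $q$, then
\[
d((q_0,u_0),\ldots,(q_{k-1},u_{k-1}))=\prod_{i<k}\varphi_{q_i}(u_i)
\]
is a martingale with $d(())=1$.
\end{observation}
\begin{proof}
The martingale equation is trivial if $\mu(w)=0$. Otherwise, condition on $w$ and on the next state. The newly revealed bits at nonterminal states are independent and fair. So the factors at the next level are independent, each old factor has its present value as its mean, and the new factor has mean 1.
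\end{proof}

\subsection{Betting on short sojourn times}

For $\theta>0$, define
\[
f_\theta(u)=\frac{1+\theta}{(1+\theta x_u)(1+\theta y_u)}.
\]
This is the average over $I_u$ of the probability density $(1+\theta)/(1+\theta x)^2$ on $(0,1]$, so $f_\theta$ is fair. Since $f_\theta(u)\ge\theta/(1+\theta y_u)^2$ and $\log(1+z)\le1+\log^+z$,
\begin{equation}\label{eq:f}
\log f_\theta(u)\ge\log\theta-2-2\log^+(\theta y_u).
\end{equation}

For $j\ge1$, let $d_j$ be the martingale given by Observation~\ref{obs:product} with
\[
\varphi_q=\begin{cases}f_{2^{j+4}/m(q)}&\text{if }0<m(q)<2^j\\1&\text{otherwise,}\end{cases}
\]
and let
\[
d^*=\sum_{j\ge1}2^{-j}d_j.
\]
Since $d_j(w)\le2^{|w|^2}$, the first $|w|^2+a$ terms give $d^*(w)$ to within $2^{-a}$. Each of these terms is a product of rationals of polynomial length. Hence $d^*$ is a polynomial-time martingale.

Intuitively, $d_j$ bets that every slow state will be left within a time of order $2^{-j}$. By~\eqref{eq:f}, a wrong bet incurs only a logarithmic penalty. The next lemma shows that, along a Zeno trajectory, these penalties are small at all scales together. In this subsection, $c_k$ and $\ell_j$ are formed from the sequence $m_i=m(q_i)\geq 1$.

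\begin{lemma}\label{lem:gain}
If $\btau$ is Zeno, then there are reals $B_j\ge0$ with $\sum_{j\ge1}2^{-j}B_j<\infty$ such that, for all $j\ge1$ and $k\in\N$,
\[
\log d_j(\pre{k})\ge c_k(2^j)+2\ell_j(k)-B_j.
\]
\end{lemma}
\begin{proof}
Let $s_i=\kappa t_i+2^{-i}$, so that $\sum_is_i<\infty$. If $i<k$, then by~\eqref{eq:gauge} the string $u_i$ in $\pre{k}$ satisfies
\[
y_{u_i}\le U_i+2^{-k}\le\lambda_{q_i}t_i+2^{-i}\le m_is_i.
\]
If also $m_i<2^j$, then~\eqref{eq:f} shows that the logarithm of the $i^{\text{th}}$ factor of $d_j(\pre{k})$ is at least
\[
\log(2^j/m_i)+2-2\log^+(2^{j+4}s_i).
\]
The other factors are 1. Summing over $i$ gives the desired inequality with
\[
B_j=2\sum_{i=0}^\infty\log^+(2^{j+4}s_i).
\]

To bound these numbers, let $z>0$, and let $j_0$ be the least integer, possibly negative, with $2^{j_0}z>1$. Then $2^{j_0}z\le2$, so
\[
\sum_{j\ge1}2^{-j}\log^+(2^jz)\le\sum_{a\ge0}2^{-j_0-a}(a+1)=4\cdot2^{-j_0}<4z.
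\]
Taking $z=16s_i$ and summing over $i$ yields $\sum_{j\ge1}2^{-j}B_j\le128\sum_is_i<\infty$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\btau$ be a Zeno trajectory over $\bq$, and let $g:\N\to[0,\infty)$. Each of the following conditions implies $Z(\bq,g)<\infty$.
\begin{enumerate}
\item $d^*(\pre{k})=O(2^{g(k)})$.
\item $C$ is computable, $g$ is nondecreasing, and $\delta(\pre{k})\le g(k)+O(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $B_j$ be as in Lemma~\ref{lem:gain}. In each case we find a constant $b\ge0$ such that
\begin{equation}\label{eq:goal}
c_k(2^j)\le g(k)+b+j+B_j-\ell_j(k)\qquad\text{whenever }\ell_j(k)\ge1.
\end{equation}
Lemma~\ref{lem:count} then applies to the sequence $(m_i)$ with $R_j=b+j+B_j$, and Observation~\ref{obs:scale} gives $Z(\bq,g)<\infty$.

Under the first condition, there is a constant $b\ge0$ such that
\[
\log d_j(\pre{k})\le j+\log d^*(\pre{k})\le j+g(k)+b
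\]
for all $j$ and $k$. Lemma~\ref{lem:gain} now gives~\eqref{eq:goal}.

Assume the second condition. For $j,\ell\ge1$, let $W_{j,\ell}$ be the set of $w\in\Psi$ in which exactly $\ell$ entries have a state $q$ with $0<m(q)<2^j$, and the last entry is one of them. These sets are prefix-free and uniformly decidable. By~\eqref{eq:kraft}, the lower semicomputable function
\[
w\mapsto\sum_{j,\ell\,:\,w\in W_{j,\ell}}2^{-j-\ell}d_j(w)\mu(w)
\]
has sum at most 1. The coding theorem therefore gives
\begin{equation}\label{eq:code}
\delta(w)\ge\log d_j(w)-j-\ell-O(1)
\end{equation}
for $w\in W_{j,\ell}$, with a constant independent of $j$, $\ell$, and $w$.

Given $j$ and $k$ with $\ell=\ell_j(k)\ge1$, let $k'\le k$ be least with $\ell_j(k')=\ell$. Then $\pre{k'}\in W_{j,\ell}$ and $c_{k'}(2^j)=c_k(2^j)$. By Lemma~\ref{lem:gain} and~\eqref{eq:code},
\[
c_k(2^j)+\ell-B_j-j\le\delta(\pre{k'})+O(1)\le g(k')+O(1)\le g(k)+O(1),
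\]
which is~\eqref{eq:goal}.
\end{proof}

\subsection{Betting on long sojourn times}

A second martingale detects trajectories that last forever when their rates say that they should not.

\begin{lemma}\label{lem:long}
There is a polynomial-time martingale that is unbounded along every non-Zeno trajectory whose state sequence is nonhalting and satisfies $\sum_n1/\lambda_{q_n}<\infty$.
\end{lemma}
\begin{proof}
Let $\run(u)$ be the number of leading 1s of $u$ if $u$ contains a 0, and let $\run(u)=|u|+1$ otherwise. This function is fair. Let $d$ be given by Observation~\ref{obs:product} with
\[
\varphi_q(u)=\frac{1+\run(u)/m(q)}{1+1/m(q)}
\]
for nonterminal $q$. Then $d$ is exactly computable in polynomial time.

Let $\btau$ be as in the statement, and let $m_i=m(q_i)$. By~\eqref{eq:gauge}, $H=\sum_i1/m_i$ is finite. Let $G_i\in\N\cup\{\infty\}$ be the supremum of those $n$ for which $U_i\in I_{1^n}$. If $G_i$ is finite, then $1-U_i\ge2^{-G_i-1}$. In either case,
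\[
t_i\le\frac{(G_i+1)\ln2}{\lambda_{q_i}}\le\frac{\kappa(G_i+1)}{m_i}.
\]
Since $\sum_it_i=\infty$, it follows that $\sum_iG_i/m_i=\infty$. Hence
\[
d(\pre{k})\ge e^{-H}\sum_{i<k}\frac{\min\{G_i,k\}}{m_i}
\]
tends to infinity.
\end{proof}

\section{Zeno trajectories of small deficiency}\label{sec:exist}

We now prove a converse to Theorem~\ref{thm:lower}. To treat martingales and complexity at once, we use the standard conversion of probability-bounded tests into integrable ones~\cite{BGHRS}. Call a function $D:\Psi\to[0,\infty)$ a \emph{score} if, for every integer $a\ge1$, the set
\[
V_a=\{\btau\mid D(\pre{k})>2^a\text{ for some }k\}
\]
satisfies $\mu(V_a)\le2^{-a}$.

By~\eqref{eq:kraft}, every martingale becomes a score when divided by a large enough integer. The function $D_K$, defined by $D_K(w)=2^{\delta(w)}$ if $\mu(w)>0$ and $D_K(w)=0$ otherwise, is also a score. This is because $D_K(w)>2^a$ implies $\mu(w)<2^{-a}2^{-K(w)}$, and $\sum_w2^{-K(w)}\le1$. If $C$ is computable, then $D_K$ is lower semicomputable.

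A state sequence $\bq$ is \emph{typical} for a score $D$ if
\begin{equation}\label{eq:typical}
\sum_{a\ge1}a^{-2}2^a\mu_\bq(V_a)<\infty.
\end{equation}

\begin{observation}\label{obs:typical}
For each score $D$, $P$-almost every state sequence is typical for $D$. If $C$ is computable and $D$ is lower semicomputable, then every random state sequence is typical for $D$.
\end{observation}
\begin{proof}
The $P$-integral of the sum in~\eqref{eq:typical} is at most $\sum_aa^{-2}$. If $D$ is lower semicomputable, then the sets $V_a$ are unions of uniformly computably enumerable sets of cylinders. The $\mu_\bq$-measure of a finite union of cylinders is a dyadic rational that can be computed from finitely many entries of $\bq$. So the sum is a lower semicomputable function of $\bq$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\mathcal D$ be a countable set of scores, let $\bq$ be nonhalting and typical for each of them, and let $g:\N\to[0,\infty)$. If $Z(\bq,g)<\infty$, then there is a Zeno trajectory $\btau$ over $\bq$ such that $D(\pre{k})=O(2^{g(k)})$ for every $D\in\mathcal D$.
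\end{theorem}
\begin{proof}
We draw the sojourn times at increased rates. Write $\lambda_i=\lambda_{q_i}$, form $c_k$ and $\Theta_n$ from these rates, and let $\xi_i=\log^+(\Theta_i/\lambda_i)$. Then $\sum_i2^{-\xi_i}/\lambda_i=Z(\bq,g)$. Since $\Theta_i$ is nondecreasing, for $k\ge1$ we have
\[
\sum_{i<k}\xi_i\le c_k(\Theta_{k-1})\le g(k).
\]

We hold back a little of this allowance to pay for the factor $a^{-2}$ in~\eqref{eq:typical}. Let $J(k)=|\{i<k\mid\xi_i\ge1\}|$, and define
\[
z_i=\begin{cases}\min\{\xi_i-1,J(i+1)\}&\text{if }\xi_i\ge1\\0&\text{otherwise,}\end{cases}
\qquad\qquad\gamma(k)=\sum_{i<k}z_i.
\]
Then $\gamma(k)\le J(k)^2$ and $\gamma(k)+J(k)\le g(k)$, so
\begin{equation}\label{eq:slack}
\gamma(k)+\sqrt{\gamma(k)}\le g(k).
\end{equation}
For each $i$, either $z_i\ge\xi_i-1$, or else $\xi_i\ge1$ and $z_i=J(i+1)$. The values $J(i+1)$ in the latter case are distinct positive integers, and $1/\lambda_i\le\kappa$. Therefore
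\begin{equation}\label{eq:mean}
\sum_i\frac{2^{-z_i}}{\lambda_i}\le2Z(\bq,g)+\kappa<\infty.
\end{equation}

Let $\nu$ be the law on trajectories over $\bq$ under which the $t_i$ are independent and exponential with rates $2^{z_i}\lambda_i$. By~\eqref{eq:mean}, the expected duration is finite, so $\nu$-almost every trajectory is Zeno. The density of $t_i$ under $\nu$ is at most $2^{z_i}$ times its density under $\mu_\bq$. Hence, for all $w\in\Psi$,
\begin{equation}\label{eq:density}
\nu(w)\le2^{\gamma(|w|)}\mu_\bq(w).
\end{equation}

Fix $D\in\mathcal D$. Let $Y_a\subseteq V_a$ be the set of $\btau$ for which some $k$ satisfies both $D(\pre{k})>2^a$ and $\gamma(k)\le a-2\log a$. Taking the least such $k$ expresses $Y_a$ as a disjoint union of cylinders $w$ with $2^{\gamma(|w|)}\le a^{-2}2^a$. By~\eqref{eq:density},
\[
\nu(Y_a)\le a^{-2}2^a\mu_\bq(V_a).
\]
By~\eqref{eq:typical} and the Borel--Cantelli lemma, for $\nu$-almost every $\btau$ there is an $a_0$ such that $\btau\notin Y_a$ for all $a\ge a_0$. Increase $a_0$ so that $a-2\log a\ge(2\log a)^2$ for all $a\ge a_0$.

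Suppose that $D(\pre{k})>2^{a_0}$, and let $a\ge a_0$ be the largest integer with $D(\pre{k})>2^a$. Since $\btau\notin Y_a$, we have $\gamma(k)>a-2\log a$, and then~\eqref{eq:slack} gives $g(k)>a$. So $D(\pre{k})\le2^{a+1}<2^{g(k)+1}$. Thus $D(\pre{k})=O(2^{g(k)})$ for $\nu$-almost every $\btau$. As $\mathcal D$ is countable, $\nu$-almost every trajectory has all the required properties.
\end{proof}

\section{Randomness and the non-Zeno property}\label{sec:main}

We can now prove our main theorem. The function $g$ in it need not be computable.

\begin{theorem}[Exact non-Zeno criterion]\label{thm:main}
Let $C$ be the CTMC of a stochastic CRN, let $\bq$ be a nonhalting state sequence, and let $g:\N\to[0,\infty)$ be nondecreasing. Consider the following conditions.
\begin{enumerate}
\item $Z(\bq,g)=\infty$.
\item If $\btau$ lies over $\bq$ and $d(\pre{k})=O(2^{g(k)})$ for every polynomial-time martingale $d$, then $\btau$ is non-Zeno.
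\item If $\btau$ lies over $\bq$ and $d(\pre{k})=O(2^{g(k)})$ for every lower semicomputable martingale $d$, then $\btau$ is non-Zeno.
\item If $\btau$ lies over $\bq$ and $\delta(\pre{k})\le g(k)+O(1)$, then $\btau$ is non-Zeno.
\end{enumerate}
For arbitrary rate constants and initial distribution, condition 1 implies conditions 2 and 3. These three conditions are equivalent for all $\bq$ outside a $P$-null set that does not depend on $g$. If $C$ is computable and $\bq$ is random, then all four conditions are equivalent.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} gives $1\Rightarrow2$, and it gives $1\Rightarrow4$ when $C$ is computable. Polynomial-time martingales are lower semicomputable, so $2\Rightarrow3$.

Let $\mathcal D$ be the countable set of all lower semicomputable scores. By Observation~\ref{obs:typical}, almost every $\bq$ is typical for all of them, and every random $\bq$ is so when $C$ is computable. Suppose that $\bq$ is typical for all of them and that condition 1 fails. Theorem~\ref{thm:upper} gives a Zeno trajectory $\btau$ over $\bq$ along which every member of $\mathcal D$ is $O(2^{g(k)})$. Every lower semicomputable martingale is a constant multiple of a member of $\mathcal D$, so condition 3 fails.

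If $C$ is computable and $\bq$ is random, then $D_K\in\mathcal D$. Moreover, every prefix of $\bq$ has positive probability, so $\mu(\pre{k})>0$ and $D_K(\pre{k})=2^{\delta(\pre{k})}$ for all $k$. Hence condition 4 fails as well.
\end{proof}

The case $g=0$ removes the hypothesis of bounded counts from the non-Zeno theorem of~\cite{HLLM}, while also lowering the level of randomness.

\begin{corollary}\label{cor:dichotomy}
In every stochastic CRN, with arbitrary real rate constants and initial distribution, a polynomial-time random trajectory is Zeno if and only if its state sequence is nonhalting and $\sum_n1/\lambda_{q_n}<\infty$. In particular, the total molecular count tends to infinity along every polynomial-time random Zeno trajectory.
\end{corollary}
\begin{proof}
One direction is Theorem~\ref{thm:main} with $g=0$, together with Observation~\ref{obs:scale}. The other is Lemma~\ref{lem:long}. If the series converges, then each state occurs only finitely often.
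\end{proof}

For a nonhalting $\bq$ with bounded counts, the rates lie between two positive constants. By Observation~\ref{obs:scale} and~\eqref{eq:const}, condition 1 of Theorem~\ref{thm:main} then reads
\[
\sum_{n=0}^\infty\ \sup_{k>n}2^{-g(k)/k}=\infty,
\]
whatever the network. As the counts are allowed to grow, the tolerable deficiency decreases as follows.

\begin{corollary}\label{cor:growth}
Let $0\le\beta\le1$, $\alpha>0$, and $b\geq 0$, and let $g(k)=(1-\beta)k\log k+\alpha k\log\log k+bk$ as in~\eqref{eq:g}.
\begin{enumerate}
\item Let $\alpha\le1$. Suppose that each reaction has at most $M\ge1$ reactant molecules and that the total count in the $n^{\text{th}}$ state of $\btau$ is $O(n^{\beta/M})$. If every polynomial-time martingale is $O(2^{g(k)})$ along $\btau$, or if $C$ is computable and $\delta(\pre{k})\le g(k)+O(1)$, then $\btau$ is non-Zeno.
\item Let $\alpha>1$. If $C$ is computable, $\bq$ is random, and $\lambda_{q_n}/(n+1)^\beta$ is bounded away from 0, then some Zeno trajectory $\btau$ over $\bq$ satisfies $\delta(\pre{k})\le g(k)+O(1)$.
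\end{enumerate}
\end{corollary}
\begin{proof}
In part 1 we may assume that the state sequence is nonhalting, and~\eqref{eq:gauge} gives $\lambda_{q_n}=O((n+1)^\beta)$. By Observation~\ref{obs:scale} and Example~\ref{ex:poly}, $Z(\bq,g)$ diverges in part 1 and converges in part 2. Apply Theorem~\ref{thm:main}.
\end{proof}

With $\beta=0$, part 2 applies to every random nonhalting state sequence of every computable network. So the threshold for bounded counts is sharp in each such network that has a random nonhalting state sequence with bounded counts. With $\beta=1$, the two parts place the threshold for the network $X\to2X$, with rate constant 1 and one initial molecule, at $k\log\log k$.

Corollary~\ref{cor:dichotomy} also turns almost-sure non-explosion theorems into statements about every random trajectory.

\begin{corollary}\label{cor:nonexplosive}
Let $C$ be the CTMC of a stochastic CRN, and assume that $C$ is computable. For $T,k\in\N$, let $E_{T,k}$ be the set of trajectories whose first $k$ states are nonterminal and satisfy $\sum_{i<k}1/m(q_i)\le T$. The following are equivalent.
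\begin{enumerate}
\item $C$ is non-explosive.
\item For all $T,a\in\N$, there is a $k$ with $\mu(E_{T,k})<2^{-a}$.
\item Every random trajectory of $C$ is non-Zeno.
\end{enumerate}
\end{corollary}
\begin{proof}
The sets $E_{T,k}$ decrease in $k$. Let $E_T$ be their intersection.

($1\Rightarrow2$)\quad For each state sequence $\bq$ occurring in $E_T$, the expected duration under $\mu_\bq$ is at most $\kappa T$. So almost every trajectory in $E_T$ is Zeno, and hence $\mu(E_T)=0$.

($2\Rightarrow3$)\quad Both $E_{T,k}$ and its complement are unions of decidable sets of cylinders with $k$ states, so $\mu(E_{T,k})$ is uniformly computable. Given $a$, we can therefore find a $k$ with $\mu(E_{T,k})<2^{-a}$. Thus $E_T$ is covered by a Martin-L\"of test, and by~\cite[Theorem 11]{HLLM} it contains no random trajectory. By Corollary~\ref{cor:dichotomy}, a random Zeno trajectory would lie in some $E_T$.

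($3\Rightarrow1$)\quad Almost every trajectory is random.
\end{proof}

For example, Cappelletti and Cuniberti~\cite[Theorem 3.1]{CC} proved that a weakly reversible network, one in which each reaction lies on a directed cycle of reactions, is non-explosive from every state. Their theorem allows the mass-action rates to be multiplied by state-dependent factors bounded above and away from 0, so it covers our conventions. Hence every random trajectory of a computable weakly reversible network is non-Zeno.

\section{Chemical computation and Zeno phenomena}\label{sec:comp}

This last section proves three limitations on the preceding corollaries. Each uses a CRN that simulates a register machine. The idea of suppressing errors with a growing auxiliary species is due to Soloveichik, Cook, Winfree, and Bruck~\cite{SCWB}. The idea of recovering from finitely many errors appears in the work of Cummings, Doty, and Soloveichik~\cite{CDS}. In this section all rate constants are 1, and the rate of a reaction is the product of the falling factorials $q(X)(q(X)-1)\cdots(q(X)-r(X)+1)$.

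\subsection{Accelerated register machines}

A \emph{machine} has finitely many registers and labels, a start label $s_0$, and one instruction at each label $s$. Its network has a species $X$ for each register, a species $L_s$ for each label, and one further species $A$. The instructions and their reactions are as follows.
\begin{center}
\begin{tabular}{ll}
increment $X$ and go to $s'$ & $L_s+2A\to L_{s'}+3A+X$\\[4pt]
if $X>0$, decrement it and go to $s'$; & $L_s+X+4A\to L_{s'}+5A$\\
\quad otherwise go to $s''$ & $L_s+2A\to L_{s''}+3A$\\[4pt]
flip a coin and go to $s'$ & $L_s+2A\to L_{s'}+3A$\\
\quad or to $s''\ne s'$ & $L_s+2A\to L_{s''}+3A$\\[4pt]
wait and go to $s'$ & $L_s\to L_{s'}+A$\\[4pt]
restart (where $s\ne s_0$) & $L_s+5A\to L_s+4A$\\
 & $L_s\to L_{s_0}$
\end{tabular}
\end{center}
The initial state $q_{\mathrm{init}}$ has one $L_{s_0}$, four $A$, and nothing else. Every reachable state is nonterminal, has exactly one label molecule, and has $a\ge4$ molecules of $A$. The rate out of such a state is 1 at a wait instruction and at least $(a-3)^2$ at every other instruction.

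An \emph{error} occurs if the second decrement reaction fires while $X$ is present, or if the second restart reaction fires while $a>4$. In a state with $a$ molecules of $A$, the probability of an error is at most
\[
\varepsilon_a=\frac1{1+(a-2)(a-3)}.
\]
These numbers are summable and less than 1, so we may fix a rational $\eta$ with $0<\eta\le\prod_{a\ge4}(1-\varepsilon_a)^2$.

\begin{lemma}\label{lem:machine}
Consider a finite error-free path from $q_{\mathrm{init}}$ that makes $f$ flips and does not continue past a completed restart. For each $a$, at most two of its steps start from states with $a$ molecules of $A$, and its probability is at least $\eta2^{-f}$.

If the machine has no restart instruction, then almost surely only finitely many errors occur, and an infinite path from $q_{\mathrm{init}}$ satisfies $\sum_n1/\lambda_{q_n}=\infty$ if and only if it waits infinitely often.
\end{lemma}
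\begin{proof}
The count $a$ rises by one at each step until a restart label is reached, and then falls by one at each step until the step that completes the restart. Each flip has probability $1/2$, and each other step has probability at least $1-\varepsilon_a$. This proves the first assertion. Without restarts, $a=n+4$ after $n$ steps. The second assertion then follows from the Borel--Cantelli lemma and the above bounds on the rates.
\end{proof}

\subsection{Schnorr randomness does not suffice}

We use the total Solovay test form of Schnorr randomness~\cite{DG}. A trajectory is \emph{Schnorr random} if, for every computable sequence $w_0,w_1,\ldots$ in $\Psi$ such that $\sum_i\mu(w_i)$ converges at a computable rate, it lies in $w_i$ for only finitely many $i$. The next theorem shows that Corollary~\ref{cor:dichotomy} fails for this notion. Its proof hides nonrandom behavior behind a dominating function, an idea familiar from work such as~\cite{NST}.

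\begin{theorem}\label{thm:schnorr}
There is a stochastic CRN, with unit rate constants and a fixed initial state, that has a Schnorr random Zeno trajectory returning to the initial state infinitely often.
\end{theorem}
\begin{proof}
The machine flips a coin until it sees tails, and it counts the number $n$ of heads. It then simulates the $n^{\text{th}}$ Turing machine on a blank tape, using at least one instruction per simulated step. If this simulation halts, it clears all registers and restarts. It has no wait instruction.

Let $\mathrm{BB}(j)$ be the longest running time of a halting two-symbol Turing machine with $j\ge1$ states. This function eventually exceeds every computable function~\cite{Rado}. There is a computable bound $n(j)$ on the indices of the $j$-state machines. Let \emph{round $j$} be the error-free path from $q_{\mathrm{init}}$ back to $q_{\mathrm{init}}$ that simulates a machine attaining $\mathrm{BB}(j)$. It has at least $\mathrm{BB}(j)$ steps and, by Lemma~\ref{lem:machine}, probability at least $\eta2^{-n(j)-1}$.

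Let $\bq$ be the concatenation of rounds $1,2,\ldots$. By Lemma~\ref{lem:machine}, summing over the steps $i$ of round $j$ gives
\begin{equation}\label{eq:round}
\sum_i\frac1{\lambda_{q_i}}\le2\sum_{b\ge1}\frac1{b^2}<4,
\qquad
\sum_i\frac1{\lambda_{q_i}+j^4}\le2\sum_{b\ge1}\frac1{b^2+j^4}\le\frac\pi{j^2}.
\end{equation}
Let $\nu$ be the law on trajectories over $\bq$ under which the $t_i$ are independent and exponential, with rates $\lambda_{q_i}+j^4$ in round $j$. By the second bound in~\eqref{eq:round}, $\nu$-almost every trajectory is Zeno.

In round $j$, the density of $t_i$ under $\nu$ is at most $1+j^4/\lambda_{q_i}$ times its density under $\mu_\bq$. By the first bound in~\eqref{eq:round}, every $w\in\Psi$ with $|w|\le\mathrm{BB}(j)$ therefore satisfies
\[
\nu(w)\le M_j\,\mu(w),\qquad\text{where }M_j=\prod_{l=1}^j\eta^{-1}2^{n(l)+1}e^{4l^4}.
\]
The sequence $M_j$ is computable.

Now let $w_0,w_1,\ldots$ be a test as above. Choose a computable increasing function $I$ with $\sum_{i\ge I(j)}\mu(w_i)\le2^{-j}/M_j$. The function $j\mapsto\max\{|w_i|\mid i<I(j+1)\}$ is computable, so it is at most $\mathrm{BB}(j)$ for large $j$. For these $j$,
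\[
\sum_{I(j)\le i<I(j+1)}\nu(w_i)\le2^{-j}.
\]
Thus $\sum_i\nu(w_i)<\infty$, and $\nu$-almost every trajectory passes the test. There are only countably many tests, so $\nu$-almost every trajectory is both Schnorr random and Zeno.
\end{proof}

\subsection{Almost sure explosion and undecidability}

Given a primitive recursive function $F:\N\times\{0,1\}\to\N$ and a primitive recursive set $W\subseteq\N$, the \emph{loop machine} of $F$ and $W$ keeps a number $x$, initially 0, and repeats the following pass forever. It clears its scratch registers, flips a bit $b$, replaces $x$ by $F(x,b)$, and waits once if $x\in W$. It never restarts.

Primitive recursive functions are computed by loop programs~\cite{MR}. We can therefore arrange that every loop inside a pass has the form ``while $Y>0$, decrement $Y$ and run the body,'' where the body does not increment $Y$. By induction on the nesting of loops, an error-free execution from \emph{any} label and register contents then reaches the start of the next pass. So Lemma~\ref{lem:machine} gives the following.

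\begin{observation}\label{obs:recover}
Almost surely, the network of a loop machine eventually performs an infinite sequence of correct passes, beginning with some value of $x$.
\end{observation}

By Corollary~\ref{cor:nonexplosive}, if almost every trajectory of a computable network is non-Zeno, then so is every random one. The corresponding statement for Zeno trajectories is false.

\begin{theorem}\label{thm:explosive}
There is a stochastic CRN, with unit rate constants and a fixed initial state, in which almost every trajectory is Zeno but some random trajectory is non-Zeno.
\end{theorem}
\begin{proof}
Let $\chi\in\{0,1\}^\omega$ be the binary expansion of Chaitin's halting probability. It is Martin-L\"of random~\cite{DH}, and its time-bounded approximations give a primitive recursive sequence of strings $\chi_s\in\{0,1\}^s$ converging bitwise to $\chi$.

Let numbers $x$ code triples $(v,\ell,c)\in\{0,1\}^*\times\N\times\{0,1\}$ bijectively, with 0 coding the triple in which $v$ is empty and $\ell=c=0$. Define $F((v,\ell,c),b)=(vb,\ell+1,1)$ if $\ell\le|vb|$ and $vb$ agrees with $\chi_{|vb|}$ on its first $\ell$ bits. Otherwise, define it to be $(vb,\ell,0)$. Let $W$ be the set of triples with $c=1$, and consider the loop machine of $F$ and $W$.

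A correct execution from any $x$ waits infinitely often if and only if the strings $v$ converge to $\chi$. Indeed, if it waits infinitely often, then $\ell\to\infty$, and each bit of the limit agrees with $\chi_s$ for infinitely many $s$, hence with $\chi$. Conversely, if the limit is $\chi$, then the comparison eventually succeeds for each value of $\ell$.

The flips of the network are independent and fair, so almost surely no tail of their sequence is a tail of $\chi$. By Observation~\ref{obs:recover}, the network almost surely waits only finitely often. By Lemma~\ref{lem:machine} and Corollary~\ref{cor:dichotomy}, almost every trajectory is Zeno.

Let $\Gamma$ be the computable map sending a sequence of flips to the resulting error-free state sequence, and let $\bq=\Gamma(\chi)$. By Lemma~\ref{lem:machine}, the Lebesgue measure of $\Gamma^{-1}(V)$ is at most $P(V)/\eta$ for every cylinder $V\subseteq Q^\omega$, and hence for every open set $V$. A Martin-L\"of test covering $\bq$ would thus yield one covering $\chi$. So $\bq$ is random.

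By Observation~\ref{obs:typical}, $\mu_\bq(V_a)\to0$ for each lower semicomputable score. Hence $\mu_\bq$-almost every trajectory is random. Since $\bq$ waits infinitely often, Lemma~\ref{lem:machine} and Corollary~\ref{cor:dichotomy} show that these random trajectories are non-Zeno.
\end{proof}

Finally, the networks to which Corollary~\ref{cor:nonexplosive} gives the non-Zeno property have no decidable description.

\begin{theorem}\label{thm:complete}
Given a stochastic CRN with unit rate constants and an initial state, the problem of deciding whether every random trajectory is non-Zeno is $\Pi^0_2$-complete. The same holds for deciding whether the chain is non-explosive.
\end{theorem}
\begin{proof}
The two problems coincide by Corollary~\ref{cor:nonexplosive}. Here $\mu(E_{T,k})$ is a rational number computable from the input, $T$, and $k$, so condition 2 of that corollary is $\Pi^0_2$.

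It is $\Pi^0_2$-complete to decide whether a Turing machine halts on infinitely many inputs. Given such a machine, let $W$ be the set of codes of pairs $(n,s)$ such that it halts on input $n$ after exactly $s$ steps, and let $F(x,b)=x+1$. The network of the loop machine of $F$ and $W$ can be constructed effectively. By Observation~\ref{obs:recover}, it almost surely waits infinitely often if $W$ is infinite, and almost surely waits finitely often if $W$ is finite. By Lemma~\ref{lem:machine} and Corollary~\ref{cor:dichotomy}, the Zeno trajectories have probability 0 in the first case and probability 1 in the second.
\end{proof}

\end{document}
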